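# Population Dynamics for the Top Eigenpair of Weighted Sparse Graphs Can Require Doubly Exponentially Large Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Susca, Vivo and Kühn locate the largest eigenvalue of a weighted sparse graph as the value of a parameter $\lambda$ at which the linear fields of a population dynamics algorithm stop shrinking. We study how much can be gained by enlarging the population, for the form of the algorithm that renews all members at each sweep. We assume that the maximal degree is $k_{\max}\ge3$, that the weights have maximal modulus 1, and that either the degrees or the moduli fluctuate. The largest eigenvalue is then asymptotically at least $\rho=2\sqrt{k_{\max}-1}$. The answer depends on the growth factor $\Lambda$ of the unsigned recursion at $\lambda=\rho$.

If the weights have mean zero, or if $\Lambda<1$, a large population of size $M$ run for polynomially many sweeps falls short of $\rho$ by at least $(a_*-o(1))/(\log\log M)^2$, with $a_*$ explicit. If $\Lambda>1$ and the weights are symmetric, with a bounded density that stays positive at the ends of its support, this bound is attained, including the constant. If $\Lambda<1$ and the weights have a bounded density, the shortfall does not tend to zero at all.

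## 1. Introduction

The top eigenpair of a sparse matrix governs the stability of linear dynamics on a network and provides a ranking of its nodes. For random graphs with bounded degrees and independent weights, Kabashima and collaborators [2,3] described it by a distributional recursion for a pair of cavity fields $(\omega,h)$. Susca, Vivo and Kühn [1] developed this description for general degree and weight distributions, and solved the recursion by population dynamics. In their procedure a parameter $\lambda$ is lowered until the fields $h$ cease to shrink, and the value reached is reported as the typical largest eigenvalue.

Population dynamics goes back to work on Anderson localisation [4] and is now the usual way of solving cavity equations [5]. Under Lipschitz assumptions its error after a fixed number of sweeps is polynomially small in the population size $M$ [6]. For travelling fronts the error can be of order $1/(\log M)^2$, as predicted in [7] and proved in [8]. Logarithmic corrections are also seen numerically at the Anderson transition [9]. The recursion of [1] has poles, and we know of no rigorous result on the population size that it requires.

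Two features of disordered trees bear on this question. First, the density of states near a spectral edge is doubly exponentially small. The precise exponent is predicted in [10,11], a matching lower bound on the density of states is proved in [11], and the order of the exponent is established for diagonal disorder in [12]. Second, Aizenman and Warzel [13] showed that rare resonances produce extended states in such a tail when the Green function fails to be summable. In the summable case one expects localisation, which is studied through fractional moments [14]; see [15] for recent results on the mobility edge.

We prove that these two features determine what a finite population can compute. Theorem 1 is a doubly exponential lower bound on the population size. Theorem 2 shows that the bound is sharp in the non-summable case, for symmetric weights with a regular density. Theorem 3 shows that in the summable case, for weights with a bounded density, the algorithm is inconsistent. The resonance mechanism is borrowed from [13], the fractional moments from [14], and the shape of the relevant rare trees from [10,11]. Those works concern operators on infinite trees. Here the fields are real, members of the population share ancestors, and the estimates must hold over many sweeps.

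Both Erdős–Rényi examples of [1] fall under Theorem 1, and the weighted one also falls under Theorem 3. The values reported there are $5.254$ and $10.84$, whereas the largest eigenvalues exceed $7.74$ and $23.2$ in the limit of infinite size.

The paper is arranged as follows. Section 2 formulates the problem and states the results. Section 3 collects facts about the recursion on a finite tree. Sections 4, 5 and 6 prove the three theorems. Section 7 applies them to Erdős–Rényi and random regular graphs, and Section 8 concludes. The Appendix concerns the true location of the largest eigenvalue.

## 2. Formulation of the problem

### 2.1. The ensemble and the algorithm

Let $J$ be the weighted adjacency matrix of a configuration model on $N$ nodes, with degree distribution $p(k)$ and maximal degree $k_{\max}\ge3$, where $p(k_{\max})>0$. The weights are independent copies of a bounded variable $K$. We choose units so that $\operatorname{ess\,sup}|K|=1$, and put
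$$b=k_{\max}-1,\qquad \rho=2\sqrt b .$$
Let $\xi$ be the number of further neighbours at the end of an edge, so that $\mathbb P(\xi=k-1)=kp(k)/\langle k\rangle$. We always assume
$$\chi:=\langle\xi\rangle\langle K^2\rangle/b<1. \tag{1}$$
This excludes only the case $\xi\equiv b$, $|K|\equiv1$. A standard argument, recalled in the Appendix, gives
$$\lambda_1(J)\ge\rho-o(1)\quad\text{with probability tending to 1 as }N\to\infty. \tag{2}$$

The recursion of [1] is
$$\omega=\lambda-\sum_{i=1}^{\xi}\frac{K_i^2}{\omega_i},\qquad h=\sum_{i=1}^{\xi}\frac{K_ih_i}{\omega_i}. \tag{3}$$
If the inputs $(\omega_i,h_i)$ are independent with law $\pi$, we write $\mathcal F\pi$ for the law of the output. We also write $\phi=h/\omega$.

A population consists of $M$ pairs ($M$ is called $N_P$ in [1]). A *sweep* produces $M$ new pairs independently by (3), with inputs drawn uniformly, with replacement, from the previous population. Let $\pi_t$ be the empirical law after $t$ sweeps, and let $\bar h(t)$ be the population average of $|h|$. Unless stated otherwise, all members start from $(\omega,h)=(\lambda,1)$.

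This is the synchronous scheme of [5,6]. In [1], one randomly chosen member is replaced at a time. We call that the *sequential* scheme, count $M$ replacements as one sweep, and say explicitly which results cover it.

### 2.2. The growth factor

Take a Galton–Watson tree with offspring $\xi$ and root $o$, cut at depth $n$. Vertices at depth $n$ form the *boundary*, and the others are *interior*. The edge from $v$ to its parent $v^-$ has an independent weight $K_v$. If the boundary carries independent samples of $\pi$, then (3) produces a sample of $\mathcal F^n\pi$ at the root. By linearity,
$$\phi_o=\sum_x\pm\,\Pi_x\phi_x,\qquad \Pi_x=\prod_{v\in(o,x]}\left|\frac{K_v}{\omega_{v^-}}\right|. \tag{4}$$
Here and below, $x$ runs over the boundary.

Let $\omega_v^0$ be the values obtained at $\lambda=\rho$ with $1/\omega_x=0$ on the boundary. Write the corresponding product $\Pi_x$ as $|K_x|\tau_x^0$; the factor $\tau_x^0$ is independent of $K_x$. Define
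$$Z_n=\mathbb E\sum_x|K_x|\tau_x^0,\qquad \Lambda=\lim_{n\to\infty}Z_n^{1/n}. \tag{5}$$
The limit exists and is finite. Indeed, $\omega_v^0\ge\sqrt b$ by induction, and extending the tree decreases each $\omega_v^0$, so $Z_{n+m}\ge Z_nZ_m$.

Since $(2b-\xi_v)/\sqrt b\le\omega_v^0\le2\sqrt b$, we have the explicit bounds
$$\frac{\langle\xi\rangle\langle|K|\rangle}{2\sqrt b}\ \le\ \Lambda\ \le\ \bar\Lambda:=\langle|K|\rangle\Big\langle\frac{\xi\sqrt b}{2b-\xi}\Big\rangle. \tag{6}$$

### 2.3. Results

We measure the distance below $\rho$ by an angle $\theta\in(0,\pi/2)$. Constants $c,C>0$ may depend on the laws of $\xi$ and $K$, but not on $M$, $t$ or $\lambda$.

**Theorem 1 (lower bound).** *Suppose that $\langle K\rangle=0$ or $\Lambda<1$. For every integer $A\ge1$ there are $c_A>0$ and $M_0$ with the following property. If $M\ge M_0$,*
$$\lambda\ge\rho\cos\theta\qquad\text{and}\qquad\log M\le c_A\,b^{\pi/\theta},$$
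*then there is an event $\mathcal E$ of probability at least $1-M^{-A}$ on which every $\omega$ in the first $M^A$ sweeps exceeds $\sqrt b/2$, and*
$$\mathbb E\big[\bar h(t)\mathbf 1_{\mathcal E}\big]\le Ce^{-ct}\qquad(t\le M^A).$$
*The same holds for the sequential scheme if $\langle K\rangle=0$ or $\bar\Lambda<1$.*

In this range the fields $h$ shrink and no negative $\omega$ appears, so the procedure goes on lowering $\lambda$.

**Theorem 2 (matching upper bound).** *Suppose that $\Lambda>1$, that $K$ is symmetric, and that $|K|$ has a bounded density which is bounded away from zero on some interval $[1-u_0,1]$. There are $\theta_0,c,C>0$ such that, if $\theta\le\theta_0$,*
$$\lambda=\rho\cos\theta\qquad\text{and}\qquad\log M\ge C\theta^{-1}b^{\pi/\theta},$$
*then with probability at least $1-e^{-M^{1/5}}$ we have $\bar h(t)\ge ce^{ct}$ for all $\log M\le t\le e^{M^{1/5}}$.*

Since $\rho(1-\cos\theta)\sim\sqrt b\,\theta^2$, the two theorems locate the transition.

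**Corollary.** *Under the hypotheses of Theorem 2, fix $A$ and $a>0$. Let $\log M\le t\le M^A$ and*
$$\lambda=\rho-\frac{a}{(\log\log M)^2},\qquad a_*=\pi^2\sqrt b\,(\log b)^2.$$
*As $M\to\infty$, $\bar h(t)$ tends in probability to $0$ if $a<a_*$, and to $\infty$ if $a>a_*$.*

**Theorem 3 (inconsistency).** *Suppose that $|K|$ has a density bounded by $D$. In each of the following cases, $\bar h(t)\to0$ exponentially fast, almost surely, from every initial population with non-zero $\omega$'s.*

*(a) $\Lambda<1$, $\lambda\ge\lambda_0$ and $M\ge M_0$, where $\lambda_0<\rho$ and $M_0$ depend only on the ensemble.*

*(b) $\lambda>8D\langle\xi^2\rangle^2$ and $M\ge1$. This case also covers the sequential scheme.*

## 3. Cavity recursion on a finite tree

### 3.1. Calm boundary values

Call a value $\omega$ *calm* if $|\omega|\ge\sqrt b$. We allow $\omega_x=\infty$, which amounts to deleting $x$. Let $q(\pi)$ be the probability under $\pi$ of not being calm.

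Let $G$ be the inverse of the matrix $\lambda-|J|-V$ on the interior. Here $|J|$ has the entries $|K_v|$, and $V$ is diagonal with $V_v=\sum_{x:\,x^-=v}K_x^2/\omega_x$. The $\omega_v$ are the pivots of Gaussian elimination towards the root, so
$$G(o,o)=1/\omega_o,\qquad \Pi_x=|K_x|\,|G(o,x^-)|.$$
Define the deficit at the root by $\Delta=b-\sum_{v:\,v^-=o}K_v^2\ge0$.

**Lemma 1.** *Let $\lambda=\rho$, and let all boundary values be calm. Then:*

1. *every interior $\omega_v$ lies in $[\sqrt b,3\sqrt b]$, and $\omega_o\ge(b+\Delta)/\sqrt b$;*
2. *$\tau_x^0/(n+1)\le G(o,x^-)\le(n+1)\tau_x^0$;*
3. *if $x$ is deleted, then $1/G(x^-,x^-)\in[\sqrt b,3\sqrt b]$.*

*Proof.* The first claim follows by induction from (3). For the third, eliminate towards $x^-$ instead. Once $x$ is deleted, every vertex again has at most $b$ inputs.

For the second, let $v$ have depth $n-k$. Induction on $k$ gives
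$$\frac1{\omega_v^0}\le\frac{k}{(k+1)\sqrt b},\qquad |\omega_v-\omega_v^0|\le\frac{\sqrt b}{k},\qquad \Big|\frac1{\omega_v}-\frac1{\omega_v^0}\Big|\le\frac1{(k+1)\sqrt b}.$$
The middle bound follows from the last one at level $k-1$, and then gives the last one at level $k$. Hence $\omega_v$ and $\omega_v^0$ differ by a factor of at most $1+1/k$. The product of these factors over $k=1,\dots,n$ is $n+1$. ∎

We shall use two extensions of the lemma.

- Fix $n$, let $\lambda\uparrow\rho$, and relax the boundary condition to $|\omega_x|\ge\sqrt b/(1+\eta)$ with $\eta\downarrow0$. By uniform continuity, the bounds hold up to factors $1+o(1)$, uniformly in the tree, the weights and the boundary values.
- Increasing $\lambda$ increases all pivots. The lower bounds on pivots and the upper bounds on $G$ therefore persist for $\lambda>\rho$.

### 3.2. One arbitrary boundary value

Suppose that all boundary values except possibly $\omega_x$ are calm. Let
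$$\alpha=G(x^-,x^-),\qquad\beta=G(o,o),\qquad\tau=G(o,x^-)$$
be computed with $x$ deleted. They obey Lemma 1 and do not depend on $K_x$ or $\omega_x$. Restoring $x$ is a rank-one perturbation. With $U=\omega_x/K_x^2$, it gives
$$\frac1{\omega_o}=\beta+\frac{\tau^2}{U-\alpha},\qquad \Pi_x=\frac{|K_x|\,\tau}{|1-\alpha/U|}. \tag{7}$$

If $|K|$ has density at most $D$, a change of variables shows that for every fixed $z\ne0$,
$$zK^2\text{ and }z/K^2\text{ have densities at most }\frac{D}{2|v|}\text{ at the point }v. \tag{8}$$

### 3.3. Ancestry in a finite population

Give each new member $b$ independent uniform *labels*, pointing to members of the preceding population, of which it uses the first $\xi$. Following labels backwards gives a $b$-ary *ancestral tree*, in which a member may occupy several vertices.

Consider a member created at sweep $t+n$. Let $\mathcal B$ be the event that its ancestral tree contains a repeated member at a depth less than $n$. Then
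$$\mathbb P(\mathcal B)\le b^{2n}/M. \tag{9}$$
This event is independent of the degrees, the weights, and the labels pointing into population $t$. Given $\pi_t$ and the complement of $\mathcal B$, the member has law exactly $\mathcal F^n\pi_t$. Given $\mathcal B$, each boundary vertex still carries a uniformly chosen member of population $t$.

## 4. Lower bound on the population size

Put $y=\sqrt b/\omega$. For a small constant $\eta\le1/4$, let $\mathcal E_t$ be the event that $0<y\le1+\eta$ for all members up to sweep $t$. We prove Theorem 1 with $\mathcal E=\mathcal E_{M^A}$.

For $\lambda\ge\rho$ this event is certain. To bound its probability we may therefore take $\lambda=\rho\cos\theta$, decreasing $\theta$ if necessary. Taking $M_0$ large forces $\theta$ to be as small as we wish.

### 4.1. Leaving the calm region requires a large cluster

The recursion reads
$$y=f\Big(\frac1b\sum_{i=1}^bK_i^2y_i\Big),\qquad f(y)=\frac1{2\cos\theta-y}, \tag{10}$$
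where $y_i=0$ for $i>\xi$. Define
$$\nu_\theta(y)=\frac{\sin\theta}{\theta}\int_0^y\frac{du}{1-2u\cos\theta+u^2}.$$
Direct calculation gives
$$\nu_\theta(f(y))=\nu_\theta(y)+1\quad(0\le y<2\cos\theta),\qquad \nu_\theta(\infty)=\frac\pi\theta-1. \tag{11}$$
The denominator in the integral is at least $(1-u)^2$. Hence
$$\nu_\theta(1-\eta)\le1/\eta,\qquad \nu_\theta(1+\eta)\ge\pi/\theta-1-1/\eta.$$

The increasing function $I=b^{\nu_\theta}$ has $I''(y)\ge0$ exactly when $2(y-\cos\theta)\,\theta/\sin\theta\le\log b$. As $\log2>1/2$, it is convex on $[0,5/4]$ for small $\theta$. Thus, whenever the inputs lie in this interval, (10) and (11) give
$$I(y)=b\,I\Big(\frac1b\sum_iK_i^2y_i\Big)\le\sum_{i=1}^bI(y_i). \tag{12}$$
This is a recursive form of the Faber–Krahn inequality for trees [16].

Suppose that $\mathcal E$ fails, and let $o$ be an earliest offending member. Its ancestors all have $0<y\le1+\eta$, so $y_o$ is positive and exceeds $1+\eta$. In its ancestral tree, restricted to the inputs actually used, let $\mathcal C$ be the connected component of $o$ among vertices with $y>1-\eta$. Initial members have $y<3/4$ and do not belong to $\mathcal C$.

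Iterating (12) through $\mathcal C$ gives $I(y_o)\le b|\mathcal C|\,I(1-\eta)$. Therefore
$$|\mathcal C|\ge c_A\,b^{\pi/\theta}\ge\log M,\qquad\text{where } c_A:=b^{-2-2/\eta}. \tag{13}$$

### 4.2. Large clusters are improbable

Call a non-initial member *full* if it has $\xi=b$ and all its weights satisfy $K_i^2\ge1-\delta$. By (1), we can fix $\delta\le1/4$ so that this has probability $p_f<1$.

Assume $\theta^2\le\eta$. Consider a vertex of the tree with $y\ge1-u$, where $\eta\le u\le\delta/(5b)$. It is not initial, and (10) gives
$$\frac1b\sum_iK_i^2y_i\ge2\cos\theta-\frac1{1-u}\ge1-3u.$$
Each term $K_i^2y_i$ is at most $1+\eta$, so each is at least $1-4bu$. The vertex is therefore full, and all its inputs have $y_i\ge1-5bu$. Consequently, if
$$\eta\le\delta(5b)^{-R-1},$$
then every vertex at most $R$ levels below a vertex of $\mathcal C$ is full.

Set $n=\lfloor\log M/(8\log b)\rfloor$. By (13), $\mathcal C$ contains a rooted subtree $\mathcal S$ with $n$ vertices. The vertices exactly $R$ levels below those of $\mathcal S$ number $nb^R$, and all are full. We bound the probability of this configuration for a fixed member $o$.

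For large $M$, the ancestral tree to depth $n+R$ has at most $M^{1/4}$ vertices. Explore it breadth first, revealing the labels of each distinct member once. Each label points to a member already seen with conditional probability at most $M^{-3/4}$. With $j=4A+4$, the probability of $j$ or more such repetitions is at most $M^{-j/2}=M^{-2A-2}$.

Otherwise, the explored graph is a tree with fewer than $j$ additional edges. A path from $o$ to a given member is determined by the additional edges it uses. Each member therefore occupies at most $2^j$ vertices.

Given the labels, distinct members are full independently. There are at most $(eb)^n$ choices of $\mathcal S$, so the remaining probability is at most
$$(eb)^n\,p_f^{\,nb^R2^{-j}}\le M^{-2A-2},$$
provided $R=R(A)$ is large enough. A union bound over the $M^{A+1}$ members gives $\mathbb P(\mathcal E)\ge1-M^{-A}$.

For the sequential scheme, first condition on the positions that are overwritten. The labels, degrees and weights remain independent, and the argument is unchanged.

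### 4.3. Decay of the linear fields

If $\langle K\rangle=0$, then on $\mathcal E_t$ a new member satisfies
$$\mathbb E[h^2\mid\pi_t]=\langle\xi\rangle\langle K^2\rangle\,\pi_t(h^2/\omega^2)\le\chi(1+\eta)^2\,\pi_t(h^2).$$
If $\bar\Lambda<1$, the bound $\omega\ge\lambda-\xi(1+\eta)/\sqrt b$ gives instead
$$\mathbb E[\,|\phi|\mid\pi_t]\le(\bar\Lambda+o(1))\,\pi_t(|\phi|)\qquad(\eta,\theta\to0).$$
For small $\eta$ and $\theta$, both are strict contractions. In the sequential scheme they give a factor $1-c/M$ per replacement.

If we only know that $\Lambda<1$, choose $\ell$ with $2(\ell+1)Z_\ell\le1/4$, and then take $\eta$ and $\theta$ small. On $\mathcal E_t$, Lemma 1 gives $\Pi_x\le2(\ell+1)|K_x|\tau_x^0$ for the next $\ell$ sweeps. This is a deterministic bound, so it also holds when ancestors repeat. Equations (4) and (9) yield
$$\mathbb E[\pi_{t+\ell}(|\phi|)\mid\pi_t]\le\big(\tfrac14+C/M\big)\,\pi_t(|\phi|).$$
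Intermediate sweeps cost a bounded factor. Finally, $|h|\le\lambda|\phi|$ on $\mathcal E_t$, and initially $\phi=1/\lambda$. Iterating the appropriate contraction proves Theorem 1. ∎

## 5. Growth by resonances

Assume the hypotheses of Theorem 2. In particular, $\Delta>0$ almost surely. We first study the exact recursion $\mathcal F$, and then transfer the result to a finite population.

### 5.1. Most values remain calm

**Lemma 2.** *For every $p_0>0$ there are $q_0,\theta_0>0$ and $t_0$ such that, if $\theta\le\theta_0$ and $q(\pi)\le q_0$, then $q(\mathcal F^t\pi)\le p_0$ for all $t\ge0$, and $q(\mathcal F^t\pi)\le q_0/2$ for all $t\ge t_0$.*

*Proof.* We have $\langle\Delta^{-1}\rangle<\infty$. Indeed, either $\Delta\ge1$ or $\Delta\ge(1-|K_1|)+(1-|K_2|)$, and the weights have bounded densities.

Fix a depth $n\ge2$ and write $q=q(\pi)$. We distinguish three cases.

If all boundary values are calm, Lemma 1 shows that the root is calm with probability $1-o(1)$ as $\theta\to0$. Two or more boundary values fail to be calm with probability at most $b^{2n}q^2$.

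It remains to treat a single exceptional vertex $x$. Choose $\delta>0$ with $b^n\mathbb P(\Delta\le\delta)\le1/8$. If $\Delta>\delta$ and $\theta$ is small, Lemma 1 gives $b^{-1/2}-\beta\ge\Delta/(4b^{3/2})$. By (7), the root can then fail to be calm only if $|U-\alpha|\le4b^{3/2}\tau^2/\Delta$. Since $\alpha\ge1/(4\sqrt b)$, averaging over $K_x$ with (8) bounds the probability of this by $C\tau^2/\Delta$.

Moreover, $\tau^2\le4b^{-n}\prod_{v\in(o,x^-]}K_v^2$. Summing over $x$, the contribution of the single-exception case is at most
$$\big(\tfrac18+C\langle\Delta^{-1}\rangle\chi^{n-2}\big)q,$$
with $C$ independent of $n$. Fixing $n$ large, we obtain
$$q(\mathcal F^n\pi)\le\tfrac14q+b^{2n}q^2+o(1).$$
For $k<n$ we also have $q(\mathcal F^k\pi)\le b^nq+o(1)$. Choose $q_0$ small, then $\theta_0$ small, and iterate. ∎

### 5.2. Infinite population

**Proposition 3.** *There are $p_0,q_0,\theta_0,c,C>0$ with the following property. Let $\theta\le\theta_0$, $a>0$, and $n\ge n_1:=\lceil C\theta^{-1}b^{\pi/\theta}\rceil$. If*
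$$q(\pi)\le q_0,\qquad \pi(\omega\text{ calm},\ |\phi|\ge a)\ge p_0/4,$$
*then*
$$q(\mathcal F^n\pi)\le q_0/2,\qquad \mathcal F^n\pi(\omega\text{ calm},\ |\phi|\ge e^{cn}a)\ge p_0/2.$$

*Proof.* Let $Y=\max_x\Pi_x|\phi_x|$ be the largest term in (4). The signs of the boundary weights are independent and uniform, and they do not affect any $\omega$ or $Y$. Given all other variables, $|\phi_o|\ge Y$ with probability at least $1/2$. It is therefore enough to follow the pair $(\omega,Y)$, which obeys $Y=|\omega|^{-1}\max_i|K_i|Y_i$.

We use two properties that the law of this pair may have:

- $\mathsf Q(p,a)$: $\ \mathbb P(\omega\text{ calm},\ Y\ge a)\ge p$;
- $\mathsf R(p,a)$: $\ \mathbb P(\omega\in du,\ \omega Y\ge a)\ge p\,du$ as measures on $(0,1)$.

A rare tree will turn $\mathsf Q$ into $\mathsf R$. We then gain amplitude at the expense of probability, return to $\mathsf Q$, and gain probability at the expense of amplitude. When $\Lambda>1$, both can be made to increase overall.

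**Choice of a block.** Fix $1<\Lambda_1<\Lambda$ and an integer $j\ge2$ with $\Lambda_1^{2j}>b$. In a tree of depth $\ell$, call a boundary vertex $x$ *marked* if
$$|K_x|\ge\tfrac12,\qquad \tau_*\le\tau_x^0<2\tau_*,\qquad \Delta>\delta.$$
Let $m$ be the expected number of marked vertices.

We have $\mathbb E\sum_x\tau_x^0\ge Z_\ell$. Terms smaller than $b^{-\ell}$ contribute at most 1. The others lie in $[b^{-\ell},b^{-\ell/2}]$, which is covered by $O(\ell)$ dyadic intervals. Since $K_x$ is independent of $\tau_x^0$, for every large $\ell$ we can choose $\tau_*$ and $\delta>0$ so that
$$m\tau_*\ge\Lambda_1^\ell,\qquad \tau_*\le b^{-\ell/2},\qquad 2\le m\le b^\ell.$$

Put $L=4(\ell+1)$, and fix $\ell$ so large that $L^2b^{-\ell}\le1/20$ and
$$\Big(\frac{m\tau_*^2}{8L^2}\Big)^j\Big(\frac m2\Big)^{j-1}\ge\frac{(\Lambda_1^{2j}/b)^\ell}{(16L^2)^j}\ge2,\qquad \Big(\frac1{4L\tau_*}\Big)^j\Big(\frac{\tau_*}{2L}\Big)^{j-1}\ge\frac{b^{\ell/2}}{(8L^2)^j}\ge2. \tag{14}$$
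Set $p_0=b^{-\ell}/4$, and take $q_0$ from Lemma 2. At all times, the probability of not being calm is then at most $p_0$.

For small $\theta$, Lemma 1 has the following consequences when $x$ is marked and the boundary is calm. The root is calm and $G(o,x^-)\in[\tau_*/L,L\tau_*]$. If $x$ is deleted, then also $0<\alpha,\beta\le3/4$.

**Step 1: creation.** *For any integer $n_0\ge\pi/\theta+1$, property $\mathsf Q(p_0/4,a)$ implies $\mathsf R(\varepsilon,\varepsilon a)$ after $n_0$ steps, where $\varepsilon=\exp(-Cn_0b^{n_0})$.*

Let $u=C_1^{-n_0}$, with $C_1$ a large constant. By the pigeonhole principle, there is $g_0$ with $|g_0|\le b^{-1/2}$ such that
$$\mathbb P(|1/\omega-g_0|\le u,\ Y\ge a)\ge cu. \tag{15}$$
Consider the complete $b$-ary tree of depth $n_0$, with boundary values $1/\omega=g_0$ and constant weights $w=\cos\theta/\cos\vartheta$, where $0\le\vartheta\le\pi/n_0$. Let $\omega_k$ be the value $k$ levels above the boundary. The variables $y_k=w\sqrt b/\omega_k$ satisfy $y_k=1/(2\cos\vartheta-y_{k-1})$, with $|y_0|\le1$.

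At $\vartheta=0$ we have $\omega_k\ge w\sqrt b>1$ for all $k\ge1$. At $\vartheta=\pi/n_0$ the values $\omega_1,\dots,\omega_{n_0}$ cannot all be positive, since (11) would give $\nu_\vartheta(y_{n_0})>n_0-1=\nu_\vartheta(\infty)$. As $\vartheta$ increases, the first of them to reach zero is $\omega_{n_0}$, because $\omega_k\downarrow0$ forces $\omega_{k+1}\to-\infty$.

Hence any target $z\in(0,1)$ equals $\omega_{n_0}$ for some $\vartheta$ at which all these values are positive. At this $\vartheta$,
$$\tfrac12\le\omega_k\le3\sqrt b\quad(1\le k<n_0),\qquad \cos\theta\le w\le1-cn_0^{-3}.$$
The lower bound on $\omega_k$ follows from $\omega_{k+1}>0$. The upper bound on $w$ follows from $\theta\ge\pi/(n_0-1)$.

Now require that the random tree be complete, that every boundary value satisfy the event in (15), and that every weight except one at the root have modulus within $u$ of $w$. This has probability at least $(cu)^{4b^{n_0}}$.

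Errors grow by a bounded factor at each level. The remaining modulus can therefore be chosen within $C^{n_0}u$ of $w$ so that $\omega_o=z$. For large $C_1$, this choice lies where the density of $|K|$ is bounded below. The derivative of $\omega_o$ with respect to that modulus is bounded, and $\omega_oY_o\ge c^{n_0}a$. This gives the required density bound at each $z\in(0,1)$.

**Step 2: amplification.** *Property $\mathsf R(p,a)$ implies $\mathsf R\big(pm\tau_*^2/(8L^2),\ a/(4L\tau_*)\big)$ after $\ell$ steps.*

For each marked $x$, consider the event that $\omega_x\in(0,1)$, $\omega_xY_x\ge a$, and all other boundary values are calm. These events are disjoint, since values in $(0,1)$ are not calm. The condition on the other values has probability at least $1/2$.

By (7), the root takes the value $z\in(0,1)$ when
$$\omega_x=K_x^2\Big(\alpha+\frac{\tau^2z}{1-\beta z}\Big).$$
The right side lies in $(0,1)$, because $\alpha+4\tau^2\le3/4+1/5$. Its derivative in $z$ is at least $\tau^2/4\ge\tau_*^2/(4L^2)$. Also by (7),
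$$\omega_oY_o\ge z\,\Pi_xY_x=\frac{1-\beta z}{|K_x|\tau}\,\omega_xY_x\ge\frac{a}{4L\tau_*}.$$
Change variables from $\omega_x$ to $z$ and sum over the marked vertices.

**Step 3: return.** *Property $\mathsf R(p,a)$ implies $\mathsf Q(cp,a/4)$ after one step.*

Require the first input to satisfy $1/\omega_1\in[16\sqrt b,32\sqrt b]$, $\omega_1Y_1\ge a$ and $|K_1|\ge1/2$, and require the other inputs to be calm. This has probability at least $cp$. It gives $-32\sqrt b\le\omega\le-\sqrt b$ and $Y\ge a/4$.

**Step 4: spreading.** *Property $\mathsf Q(p,a)$ implies $\mathsf Q\big(\tfrac m2\min(p,p_0),\ a\tau_*/(2L)\big)$ after $\ell$ steps.*

Using independent coins, select calm boundary values with $Y\ge a$ so that each boundary vertex is selected with probability exactly $p'=\min(p,p_0)$. A given marked vertex is the only selected one, with the whole boundary calm, with probability at least $p'(1-2b^\ell p_0)=p'/2$. These events are disjoint. On each of them the root is calm and $Y_o\ge|K_x|G(o,x^-)a\ge a\tau_*/(2L)$.

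**Combining the steps.** Apply Step 1 once, Step 2 a total of $ji$ times, Step 3 once, and Step 4 a total of $(j-1)i$ times. By (14) and $m\ge2$, the result is
$$\mathsf Q\big(\min(p_0,\,c\varepsilon2^i),\ \varepsilon2^ia/4\big)$$
after $n=n_0+1+(2j-1)\ell i$ steps.

Every $n\ge n_1$ has this form with $\pi/\theta+1\le n_0\le\pi/\theta+C$. For such $n_0$, $\log(1/\varepsilon)=O(\theta^{-1}b^{\pi/\theta})$. If the constant in $n_1$ is large enough, we obtain $\mathsf Q(p_0,e^{cn}a)$. Passing from $Y$ to $|\phi|$ loses a factor of at most 2 in probability. Lemma 2 supplies the bound on $q$. ∎

### 5.3. Finite population

Let $E$ be a measurable set of pairs, and let $b^n\le M^{1/8}$. Given $\pi_t$, we claim that
$$|\pi_{t+n}(E)-\mathcal F^n\pi_t(E)|\le2nM^{-1/4} \tag{16}$$
except with probability $2n\exp(-2M^{1/4})$.

To see this, note that $\mathcal F^k\pi(E)$ is the integral of a $[0,1]$-valued function against $\pi^{\otimes b^k}$. Replace $\pi$ by the empirical law of $M$ independent samples. The mean changes by at most $b^{2k}/M$, and each sample affects the result by at most $b^k/M$. Apply McDiarmid's inequality to each of the $n$ differences
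$$\mathcal F^{n-k}\pi_{t+k}(E)-\mathcal F^{n-k+1}\pi_{t+k-1}(E),\qquad 1\le k\le n,$$
and sum. This proves (16).

With a large enough constant in Theorem 2, we have $b^{2n_1}\le M^{1/8}$ and $n_1\le\log M$. Split any $t\ge\log M$ into blocks with lengths in $[n_1,2n_1]$. The initial population satisfies the hypotheses of Proposition 3 with $a=1/\lambda$. By (16), a block of length $n$ reproduces these hypotheses with $a$ multiplied by $e^{cn}$.

At time $t$, a fraction at least $p_0/4$ of the members therefore has $|h|\ge\sqrt b\,e^{ct}/\lambda\ge e^{ct}/2$. A union bound over $t\le e^{M^{1/5}}$ and over the blocks proves Theorem 2. ∎

## 6. Decay for arbitrarily large populations

Assume that $|K|$ has density at most $D$, so that $D\ge1$. For $0<s<1$, put $S(\pi)=\pi(|\phi|^s)$. To prove Theorem 3 it suffices to show that $\mathbb E\,S(\pi_t)$ decays exponentially. Indeed, a new $|h|$ is at most $b$ times the largest current $|\phi|$, and the Borel–Cantelli lemma then applies.

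### 6.1. A single update

Fix $\xi\ge1$ and the inputs of (3). If $|\omega|\le\lambda/2$, some term $K_i^2/\omega_i$ is at least $\lambda/(2\xi)$. By (8),
$$\omega\text{ has density at most }D\xi^2/\lambda\text{ on }[-\lambda/2,\lambda/2]. \tag{17}$$
Hence $\mathbb P(|\omega|<u)\le2D\xi^2u/\lambda$ for all $u>0$, and
$$\mathbb E|\omega|^{-s}\le\frac{(2D\xi^2/\lambda)^s}{1-s}. \tag{18}$$

Since $|\phi|^s\le|\omega|^{-s}\sum_i|\phi_i|^s$, the choice $s=1/2$ gives
$$S(\mathcal F\pi)\le\sqrt{8D/\lambda}\,\langle\xi^2\rangle\,S(\pi).$$
This proves part (b) for the synchronous scheme. In the sequential scheme, $\mathbb E\,S$ contracts by a factor $1-c'/M$ per replacement, with $c'>0$. Each replacement also removes a fraction $1/M$ of the expected average of $|h|^s$ and adds at most $b\,\mathbb E\,S/M$. That average therefore decays exponentially too.

### 6.2. Contraction when most values are calm

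Now let $\Lambda<1$, and fix $s<1$ with $b^{1-s}\Lambda^s<1$. By Hölder's inequality,
$$W_n:=\mathbb E\sum_x(\tau_x^0)^s\le b^{n(1-s)}\big(Z_n/\langle|K|\rangle\big)^s,$$
so $W_n$ decays exponentially.

In a tree of depth $\ell$, condition on the shape and the boundary values. Applying (18) successively from the root downwards gives
$$\mathbb E\,\Pi_x^s\le C^\ell. \tag{19}$$
This also holds with repeated ancestors, because the weights of each sweep are independent of all earlier sweeps.

If all boundary values other than $\omega_x$ are calm, we can do better. Averaging (7) over $K_x$ with (8) bounds $\Pi_x^s$ in mean by $C\tau^s$, whatever the value of $\omega_x$. Also $\tau\le2(\ell+1)\tau_x^0$, provided $\lambda\ge\lambda_0$ and $\lambda_0$ is close enough to $\rho$.

Some other boundary value fails to be calm with probability at most $b^\ell q(\pi)$, independently of the value at $x$. Using (19) in that case, (4) gives
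$$S(\mathcal F^\ell\pi)\le\big(C\ell W_\ell+b^{2\ell}C^\ell q(\pi)\big)S(\pi).$$
We can therefore fix $\ell$, and then $q_1>0$, so that
$$q(\pi)\le q_1\quad\Longrightarrow\quad S(\mathcal F^\ell\pi)\le\tfrac12S(\pi). \tag{20}$$

### 6.3. Every law becomes mostly calm

We use the fractional moment bound of Aizenman and Molchanov [14], in the following form. Let $H$ be a fixed real symmetric matrix, and let $\mathsf U$ be diagonal with independent entries whose densities are at most $D'$. Then, for $0<s<1$ and all indices $x,y$,
$$\mathbb E\,\big|(\mathsf U-H)^{-1}_{xy}\big|^s\le C(s,D'), \tag{21}$$
with a constant independent of $H$ and of its size.

Let $\pi$ be arbitrary, and put independent samples of $\mathcal F\pi$ on the boundary of a tree of depth $n$. The variables $U_x=\omega_x/K_x^2$ are independent and have uniformly bounded densities. This follows from (17) on $[-\lambda/2,\lambda/2]$, and from (8) outside it.

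Let $G_0$ be the Green function with the whole boundary deleted, and set $H_{xy}=G_0(x^-,y^-)$ and $\mathsf U=\operatorname{diag}(U_x)$. The Woodbury identity gives
$$\frac1{\omega_o}-G_0(o,o)=\sum_{x,y}G_0(o,x^-)\,(\mathsf U-H)^{-1}_{xy}\,G_0(y^-,o).$$
For $\lambda_0$ close enough to $\rho$, we have $G_0(o,x^-)\le2\tau_x^0$. Apply (21) conditionally on the shape and the interior weights. For any $\delta>0$,
$$\mathbb P\Big(\Big|\frac1{\omega_o}-G_0(o,o)\Big|>\delta\Big)\le\mathbb E\min\Big\{1,\ C\delta^{-s}\Big(\sum_x(\tau_x^0)^s\Big)^2\Big\}\le C\delta^{-s/2}W_n.$$

By Lemma 1, $0<G_0(o,o)\le(1+o(1))\sqrt b/(b+\Delta)$. Since $\Delta>0$ almost surely, we can choose $\delta$ so that $\sqrt b/(b+\Delta)\le b^{-1/2}-2\delta$ with probability at least $1-q_1/2$. Next choose $n$ large, and finally $\lambda_0<\rho$ close to $\rho$. Then $q(\mathcal F^{n+1}\pi)\le q_1$. As $\pi$ was arbitrary, the same bound holds at all later times.

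Use (18) for the first $n+1$ steps and (20) afterwards. This gives a fixed $T$ such that $S(\mathcal F^T\pi)\le S(\pi)/4$ for all $\pi$ and all $\lambda\ge\lambda_0$. For a finite population, (9) and (19) yield
$$\mathbb E[S(\pi_{t+T})\mid\pi_t]\le\Big(\frac14+\frac{b^{3T}C^T}{M}\Big)S(\pi_t)\le\frac12S(\pi_t)$$
once $M\ge M_0$. Intermediate sweeps cost a bounded factor by (18). This proves part (a). ∎

## 7. Application: Erdős–Rényi and random regular graphs

### 7.1. Erdős–Rényi graph: adjacency matrix

The examples of [1] use a Poisson degree distribution with parameter 4, truncated at $k_{\max}=16$. Then $\xi$ is Poisson with parameter 4, conditioned to be at most $b=15$. Hence $\langle\xi\rangle\le4$ and $\langle\xi^2\rangle\le20$. Using $1/(2b-\xi)\le(b+\xi)/(2b^2)$ in (6), we find
$$\Lambda\le\bar\Lambda\le\frac{4b+20}{2b^{3/2}}\,\langle|K|\rangle<0.69\,\langle|K|\rangle.$$

For $K\equiv1$, the value reported in [1] is $5.254$, while (2) gives $\lambda_1\ge2\sqrt{15}-o(1)$, with $2\sqrt{15}\approx7.746$. Theorem 1 applies to both updating schemes. In polynomially many sweeps, a large population can stop the procedure above $2\sqrt{15}-\epsilon$ only if
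$$\log\log M\ge(1-o(1))\,\frac{\pi\,15^{1/4}\log15}{\sqrt\epsilon}\qquad(\epsilon\to0).$$

### 7.2. Erdős–Rényi graph: weighted adjacency matrix

For weights uniform on $[1,3]$, rescaling by 3 gives $\langle|K|\rangle=2/3$, $D=3/2$ and $\Lambda<0.46$. In the original units the reported value is $10.84$, while $\lambda_1\ge6\sqrt{15}-o(1)$, with $6\sqrt{15}\approx23.24$. By Theorem 3(a), a gap of fixed positive size remains for all large populations, however long they are run.

The threshold in Theorem 3(b) is bounded uniformly in $k_{\max}$, because $\langle\xi^2\rangle\le20$. In contrast, $\lambda_1\ge6\sqrt{k_{\max}-1}-o(1)$. As the cut-off grows, the procedure therefore underestimates the limiting eigenvalue by an unbounded factor, for either scheme and every population size.

### 7.3. Random regular graph: symmetric weights

Take a random $d$-regular graph with weights uniform on $[-1,1]$. By (6), $\Lambda\ge\sqrt{d-1}/4$, which exceeds 1 for $d\ge18$. The Appendix shows that $\lambda_1\to2\sqrt{d-1}$. Here the algorithm does approach the right answer. By the Corollary, its transition lies at
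$$\lambda=2\sqrt{d-1}-(1+o(1))\,\frac{\pi^2\sqrt{d-1}\,\log^2(d-1)}{(\log\log M)^2}.$$

## 8. Conclusions

We have shown that a larger population improves the eigenvalue estimate of [1] at best doubly logarithmically, whenever the weights have mean zero or $\Lambda<1$ and the run has polynomial length. For symmetric weights satisfying the density assumptions of Theorem 2, the synchronous algorithm is now described on both sides of $\Lambda=1$. If $\Lambda>1$, its transition approaches $\rho$ at the rate $a_*/(\log\log M)^2$. If $\Lambda<1$, it stays a fixed distance below $\rho$. These asymptotic statements are compatible with the agreement found in [1] with the diagonalisation of matrices of accessible size.

Several cases remain open. We have not settled the behaviour at $\Lambda=1$. Theorem 3(a) needs a density, so for the unweighted adjacency matrix we prove the doubly exponential lower bound but not inconsistency. Theorems 2 and 3(a) are proved for the synchronous scheme only. Finally, we expect that for $\Lambda<1$ the limiting transition is the mobility edge of the underlying tree, but we do not prove this.

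## Appendix. Location of the largest eigenvalue

Fix $n$ and $u>0$. By local convergence of the configuration model, with probability tending to 1 the graph contains an induced complete $b$-ary tree with $n$ levels, all of whose weights have modulus at least $1-u$. On a tree, signs can be removed by a diagonal change of basis. The top eigenvalue of this submatrix is therefore at least $(1-u)\rho\cos(\pi/(n+1))$. Interlacing gives (2).

Now consider a random $d$-regular graph with $\langle K\rangle=0$. Given the weights, choose independent signs $\sigma_e$ with conditional means $K_e$. Unconditionally these signs are independent and uniform, and $J$ is the conditional mean of the signed adjacency matrix $J_\sigma$.

By [17], a uniform signing of a random $d$-regular graph has norm at most $2\sqrt{d-1}+o(1)$ with probability tending to 1. Its norm is always at most $d$. Jensen's inequality gives $\mathbb E\|J\|\le\mathbb E\|J_\sigma\|\le\rho+o(1)$. Together with (2), this shows that $\lambda_1\to\rho$ in probability.
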